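# On the recovery of a proper cone from its Lyapunov-like transformations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lyapunov-like transformations on a proper cone $K$, which are the transposes of its bilinear complementarity relations, form a Lie algebra $LL(K)$. We ask when $LL(K)$ determines $K$, and which Lie algebras arise in this way. We show that either $K$ is determined up to the signs of its direct summands, or a continuum of proper cones has exactly the same Lyapunov-like transformations. The first case occurs if and only if $K$ and $K^*$ are generated by dominant eigenvectors of these transformations and of their transposes. Our main result is that a self-dual cone (more generally, a proper cone for which $LL(K)$ acts completely reducibly) is determined if and only if it is symmetric. Without this hypothesis a determined cone need not be homogeneous: in one family of cones of nonnegative polynomials, the determined members are exactly those given by Hilbert's theorem on sums of squares. Finally, the automorphism groups of proper cones are precisely the products of $R$ with closed linear groups. Hence a real Lie algebra is isomorphic to some $LL(K)$ if and only if it has a one-dimensional direct summand.

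## 1 Introduction

Let $K$ be a proper cone with dual $K^*$ in a finite dimensional real inner product space $V\neq\{0\}$. A linear transformation $L$ is *Lyapunov-like* on $K$ if

$$x\in K,\ s\in K^*,\ \langle x,s\rangle=0\ \Rightarrow\ \langle Lx,s\rangle=0 .$$

Rudolf, Noyan, Papp, and Alizadeh [17] introduced these identities, as *bilinear complementarity relations*, in order to replace the complementarity condition of a cone program by equations. Gowda and Tao [8] observed, using [18], that the space $LL(K)$ of Lyapunov-like transformations is the Lie algebra of the automorphism group $Aut(K)$. Its dimension $\beta(K)$ is the *bilinearity* (or *Lyapunov*) *rank*.

If the relations are to stand in for the cone, one wants to know how much of the cone they retain. We therefore consider the inverse problem: *can $K$ be recovered from $LL(K)$, and what can $LL(K)$ be?*

One ambiguity is unavoidable. If $V=V_+\oplus V_-$ and $K=K_++K_-$ with $K_\pm\subseteq V_\pm$, then $K_+-K_-$ has the same Lyapunov-like transformations as $K$. We call it a *sign change* of $K$; both $K$ and $-K$ are included. We say that $K$ is **determined** if every proper cone $K'$ with $LL(K')=LL(K)$ is a sign change of $K$.

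The closest earlier results are the following.

(1) The rank $\beta(K)$ is computed in [8] for polyhedral, symmetric, and completely positive cones. Its maximum in each dimension was found by Orlitzky [14].

(2) Orlitzky and Barbarino [15] study when the rank identifies a cone *among symmetric cones*. We use the whole Lie algebra and compare $K$ with all proper cones.

(3) Vinberg [21] showed that an irreducible semisimple group which preserves a proper cone has, up to sign, a smallest and a largest invariant proper cone; see also Benoist [2]. For adjoint representations the two coincide only for $\mathfrak{sp}(2k,R)$ [16], [21]. They differ for $(p,p)$-forms on $C^n$ when $2\le p\le n-2$ [9]. We know of no earlier answer for general representations.

(4) The automorphisms of the completely positive cone over a proper cone were found by Gowda, Sznajder, and Tao [7]. Four-dimensional semi-homogeneous cones were recently classified in [19].

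We prove the following.

- A proper cone is either determined or shares its Lyapunov-like transformations with a continuum of nearby cones. An eigenvector criterion decides which, and determined cones are semialgebraic (Theorem 1).
- A self-dual cone is determined if and only if it is symmetric. The same holds whenever $LL(K)$ acts completely reducibly (Theorem 2). In particular, Vinberg's two cones coincide only when they are symmetric (Theorem 3).
- There are determined cones that are not homogeneous and have $\beta(K)<\dim V$ (Theorem 4).
- Up to the positive scalars, every closed linear group is the automorphism group of a proper cone, and every real Lie algebra is the Lie algebra of such a group (Theorem 5).

Theorem 2 may be compared with the Koecher–Vinberg theorem [5]. Among self-dual cones, the cones of squares of Euclidean Jordan algebras are exactly those that can be recovered from their bilinear complementarity relations.

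## 2 Some preliminaries

A cone is *proper* if it is closed, convex, pointed, and has interior. It is *symmetric* if it is homogeneous and is self-dual for some inner product. We write $x\le y$ for $y-x\in K$. A set *generates* $K$ if $K$ is the smallest closed convex cone containing it. The distance $d(K,K')$ is the Hausdorff distance between the parts of the two cones in the unit ball.

Throughout, $G$ denotes the identity component of $Aut(K)$. It contains the positive scalars, its Lie algebra is $LL(K)$, and $LL(K^*)=LL(K)^T$.

A sign change is fixed by its effect on a basis of extreme vectors, so $K$ has only finitely many sign changes. The connected group $G$ therefore preserves each of the corresponding decompositions. This is why sign changes do not alter $LL(K)$.

An eigenvector of $L$ is *dominant* if its eigenvalue is real, algebraically simple, and larger than the real parts of all other eigenvalues. An invertible $g$ is *proximal* if it has an algebraically simple eigenvalue whose modulus exceeds that of all others. The corresponding eigenvectors are called *attracting*. If a proximal $g$ preserves a proper cone, then iterating $g$ on a generic interior point shows that the cone contains $e$ or $-e$ for each attracting vector $e$.

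We also need the following observation.

> (U) If $LL(K')\supseteq LL(K)$ and $d(K',K)$ is small enough, then $LL(K')=LL(K)$.

Otherwise there are cones $K_j\to K$ and unit elements $L_j\in LL(K_j)$ orthogonal to $LL(K)$. A limit point $L$ of the $L_j$ satisfies $e^{tL}K\subseteq K$ for all real $t$. Thus $L\in LL(K)$, a contradiction.

For restricted roots, the Iwasawa and Bruhat decompositions, and the tables of real simple Lie algebras, we refer to [10] and [11].

## 3 Cones determined by their Lyapunov-like transformations

On a polyhedral cone, the extreme vectors are eigenvectors of every Lyapunov-like transformation [8]. For a general cone, the question of recovery is decided by the dominant eigenvectors.

**Theorem 1** *For a proper cone $K$, the following are equivalent.*

*(i) $K$ is determined.*

*(ii) Fewer than continuum many proper cones $K'$ satisfy $LL(K')=LL(K)$.*

*(iii) For all $x\in int\,K$ and $s\in int\,K^*$, the orbits $Gx$ and $G^Ts$ generate $K$ and $K^*$, respectively.*

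*(iv) $K$ is generated by dominant eigenvectors of elements of $LL(K)$, and $K^*$ by dominant eigenvectors of elements of $LL(K)^T$.*

*If these conditions hold, then $K$ is semialgebraic and every $G$-invariant proper cone is a sign change of $K$. If they fail, then every neighborhood of $K$ contains a continuum of proper cones $K'$ with $LL(K')=LL(K)$.*

**Proof.** Let $P$ be the set of attracting vectors in $K$ of proximal elements of $G$. Define $P^*\subseteq K^*$ in the same way from $G^T$. We use the auxiliary condition

*(iv′) $P$ generates $K$, and $P^*$ generates $K^*$.*

Clearly (i) implies (ii). Exponentiation shows that (iv) implies (iv′).

(ii) ⇒ (iii). Suppose that $Gx$ does not generate $K$ for some interior point $x$. For $t\ge1$ put $B_t=\{y:x\le y\le tx\}$, and let $K_t$ be the cone generated by $GB_t$. These cones are $G$-invariant, and they are proper for $t>1$. Also $K_1\ne K$, and $K_t\to K$ as $t\to\infty$.

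Let $1\le s<t$ and $y=x+w\in B_t$. Then

$$y=\Big(x+\tfrac{s-1}{t-1}w\Big)+z,\qquad 0\le z\le(t-s)y,$$

and the first summand lies in $B_s$. Applying elements of $G$ and adding, we see that every $y$ in the convex cone spanned by $GB_t$ equals $y'+z$ with $y'\in K_s$ and $0\le z\le(t-s)y$. Hence $\|z\|\le c(t-s)\|y\|$, where $c$ depends only on $K$.

So $d(K_t,K)$ is continuous in $t$ and takes every sufficiently small positive value. By (U), we obtain a continuum of cones near $K$ with the same Lyapunov-like transformations. If the condition on $K^*$ fails, we argue with $K^*$ and take duals. This also proves the last assertion of the theorem.

(iii) ⇒ (iv′). We use rank-one limits, as is customary for limit sets of linear groups [2]. Fix $x\in int\,K$ and an extreme vector $e$. By Milman's converse to the Krein–Milman theorem, the ray of $e$ is a limit of rays through points $g_jx$ with $g_j\in G$. After rescaling and passing to a subsequence, $g_j\to Q\ne0$.

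The map $Q$ sends $K$ into $K$, so $Qx\neq0$ and $Qx$ is a positive multiple of $e$. Since $x$ is interior and $e$ is extreme,

$$Qy=\langle y,f\rangle e\quad(y\in V)$$

for some nonzero $f\in K^*$. We show that $e\in\overline P$, by downward induction on $\dim Span(Ge)$.

If $\langle he,f\rangle>0$ for some $h\in G$, then $Qh$ has rank one and a nonzero eigenvalue. So $g_jh$ is proximal for large $j$, and its attracting line tends to $Re$. Hence $e\in\overline P$.

Otherwise $f$ annihilates $Span(Ge)$. Choose an extreme vector $e'$ with $\langle e',f\rangle>0$. As $e$ is a positive multiple of $\lim g_je'$, we have $e\in\overline{Ge'}$. Thus $Span(Ge)\subseteq Span(Ge')$, and $f$ shows that the inclusion is strict. By induction $e'\in\overline P$. Since $\overline P$ is $G$-invariant, $e\in\overline P$.

Hence $P$ generates $K$. The same argument applies to $K^*$.

(iv′) ⇒ (i). Let $K'$ be any $G$-invariant proper cone. The sets

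$$P_\pm=\{e\in P:\pm e\in K'\},\qquad P^*_\pm=\{f\in P^*:\pm f\in (K')^*\}$$

partition $P$ and $P^*$. If $e\in P_+$ and $f\in P^*_-$, then $\langle e,f\rangle$ is both nonnegative and nonpositive. Thus $P_+\perp P_-^*$, and likewise $P_-\perp P_+^*$.

Put $V_\pm=Span(P_\pm)$. Then $V_++V_-=V$, while $V_+\cap V_-$ is orthogonal to $P^*$ and so is zero. Let $\sigma$ act as $\pm1$ on $V_\pm$. Then $\sigma K$ is a sign change of $K$, and $\sigma K\subseteq K'$. Moreover, $\sigma^T$ acts as $\pm1$ on $P^*_\pm$, so $(\sigma K)^*=\sigma^TK^*\subseteq(K')^*$. Hence $K'=\sigma K$.

(iv′) ⇒ (iv). Suppose that $Y$ normalizes $LL(K)$. The cones $e^{tY}K$ all have the Lie algebra $LL(K)$, so by (i) they range over a finite set. By continuity they equal $K$, and $Y\in LL(K)$.

Thus $G$ is the identity component of a real algebraic group, namely the normalizer of $LL(K)$. Consequently the hyperbolic Jordan factor of any $g\in G$ is $e^L$ for a real diagonalizable $L\in LL(K)$. An attracting vector of $g$ is a dominant eigenvector of $L$, and similarly for the transposes. This gives (iv).

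Finally, choose a basis of $V$ inside $P$. The orbits of its members generate a $G$-invariant proper subcone of $K$, which must be $K$. As $G$ is semialgebraic, so is $K$. □

**Remark.** The dual of a homogeneous cone is homogeneous [20]. By (iii), every homogeneous cone is therefore determined.

## 4 The case of a self-dual cone

**Theorem 2** *Let $K$ be a proper cone such that $V$ is a direct sum of irreducible $LL(K)$-invariant subspaces. Then $K$ is determined if and only if it is symmetric. In particular, this equivalence holds for every self-dual cone.*

The proof rests on a result about representations, for which we fix some notation.

Let $\mathfrak s$ be a semisimple Lie algebra of transformations of $V$ which is closed under transposition and acts irreducibly. Let $S$ be its connected group and $U=S\cap O(V)$. Choose a maximal abelian subspace $\mathfrak a$ of the symmetric elements of $\mathfrak s$, and a system of positive restricted roots. We write $\mathfrak s_\gamma$ for the root spaces, $\mathcal W$ for the Weyl group, and $\lambda$ for the highest restricted weight of $V$.

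We give $\mathfrak s$ the inner product $tr(AB^T)$ and write $(\cdot,\cdot)$ for the induced product on $\mathfrak a^*$. For $\xi\in\mathfrak s_{-\gamma}$,

$$[\xi^T,\xi]\ \text{ acts on vectors of weight }\mu\text{ as the scalar }(\gamma,\mu)\|\xi\|^2. \tag{1}$$

We call $(\mathfrak s,V)$ a *tight pair* if the weight space of $\lambda$ is a line $Re$, with $\|e\|=1$, and the convex hull $K$ of

$$X:=R_+Se=R_+Ue$$

is self-dual. An irreducible module whose highest restricted weight space is a line is determined by $\lambda$.

For a tight pair, an invariant proper cone contains $X$ or $-X$, and its dual contains the same one. So $\pm K$ are the only invariant proper cones. Conversely, $K$ is Vinberg's smallest invariant cone whenever that cone exists, and $K^*$ is his largest.

**Theorem 3** *The cone of a tight pair is symmetric.*

We may assume $\dim V>1$. We begin with four lemmas. In the first three, $(\mathfrak s,V)$ is a tight pair.

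**Lemma 1** *(a) If $y\in K$ is an eigenvector of $A\in\mathfrak a$, then $y$ is a sum of elements of $X$ in the same eigenspace. If $A$ is positive on all simple roots, these elements are weight vectors with weights in $\mathcal W\lambda$.*

*(b) Let $I$ be a connected set of simple roots, not all orthogonal to $\lambda$. Let $\mathfrak s_I$ be generated by the spaces $\mathfrak s_{\pm\gamma}$ with $\gamma\in I$, and let $V_I$ be the $\mathfrak s_I$-module generated by $e$. Then $(\mathfrak s_I,V_I)$ is a tight pair.*

**Proof.** (a) Let $Ay=cy$, and write $y=\sum x_i$ with $x_i\in X$. Then $0\le e^{t(A-c)}x_i\le y$ for all real $t$. As $A$ is symmetric, boundedness forces $Ax_i=cx_i$.

By the Bruhat decomposition, each $x_i$ is a nonzero vector of some weight $w\lambda$, $w\in\mathcal W$, plus components of lower weights. If $A$ is positive on all simple roots, those components belong to smaller eigenvalues of $A$, so they vanish.

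(b) Take $A\in\mathfrak a$ vanishing on $I$ and positive on the other simple roots. Its top eigenspace is $V_I$, which is irreducible under $\mathfrak s_I$. The orthogonal projection onto $V_I$ is $\pi=\lim_{t\to\infty}e^{t(A-\lambda(A))}$, so it maps $K$ into $K$. Hence $\pi K=K\cap V_I$ is self-dual in $V_I$. Also, $\pi$ maps the open Bruhat cell of $X$ onto that of $R_+S_Ie$, where $S_I$ is the group of $\mathfrak s_I$. Therefore $\pi K$ is the convex hull of $R_+S_Ie$. □

Define $A_0\in\mathfrak a$ by giving it the value $1$ on the simple roots not orthogonal to $\lambda$ and the value $0$ on the others. The *level* of a root $\gamma$ is $\gamma(A_0)$. Let $\mathfrak n$ be the sum of the spaces $\mathfrak s_{-\gamma}$ with $\gamma$ of positive level, and write $z=\sum z_\gamma$ for $z\in\mathfrak n$. For $v\in V$ define the polynomial

$$p_v(z):=\langle v,\exp(z)e\rangle\qquad(z\in\mathfrak n).$$

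The rays through $\exp(\mathfrak n)e$ are dense in $X$. So $v\mapsto p_v$ is injective, and self-duality says that

$$v\in K\iff p_v\ge0 . \tag{2}$$

If $z_\gamma$ is given the weight $\gamma$, then a vector of weight $\lambda-\mu$ yields a polynomial of weight $\mu$.

**Lemma 2** *Exactly one simple root $\alpha$ is not orthogonal to $\lambda$, and $\mathfrak s$ is simple. Moreover, $(\lambda,\alpha)=(\alpha,\alpha)$, and $2\alpha$ is not a root. Every root $\gamma$ of level one has the same length as $\alpha$, and $\|z_\gamma\|^2=p_v$ for some $v\in V$.*

**Proof.** Averaging $e$ over $U$ and rescaling, we get a vector $u$ with $\langle u,x\rangle=\|x\|$ for all $x\in X$. Thus $p_u(z)=\|\exp(z)e\|$. Grade polynomials by level. Distinct weight spaces are orthogonal, so (1) gives

$$\|\exp(z)e\|^2=1+\sum_{\gamma\text{ of level }1}(\lambda,\gamma)\|z_\gamma\|^2+(\text{terms of degree at least }4).$$

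Take the square root and separate weights. For each $\gamma$ of level one, the component of $u$ of weight $\lambda-2\gamma$ has the polynomial $\frac12(\lambda,\gamma)\|z_\gamma\|^2$. By (2) this component is a nonzero element of $K$, so Lemma 1(a) gives $\lambda-2\gamma\in\mathcal W\lambda$. Comparing lengths,

$$(\lambda,\gamma)=(\gamma,\gamma)\qquad\text{for all }\gamma\text{ of level one.} \tag{3}$$

Suppose that $\alpha$ and $\delta$ are distinct simple roots of level one. Choose unit vectors $\xi\in\mathfrak s_{-\alpha}$ and $\eta\in\mathfrak s_{-\delta}$. We claim that $\xi\eta e\notin\mathfrak s_{-\alpha-\delta}\,e$.

Assume instead that $\xi\eta e=\zeta e$ with $\zeta\in\mathfrak s_{-\alpha-\delta}$. Apply $\xi^T$ and $\eta^T$, recalling that $\alpha-\delta$ is not a root. By (1), the map $Y\mapsto Ye$ is injective on $\mathfrak s_{-\alpha}$ and on $\mathfrak s_{-\delta}$, and we obtain

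$$[\xi^T,\zeta]=(\alpha,\lambda-\delta)\,\eta,\qquad[\eta^T,\zeta]=(\delta,\lambda)\,\xi .$$

Then $\langle\zeta,[\xi,\eta]\rangle=(\alpha,\lambda-\delta)$ and $\langle\zeta,[\eta,\xi]\rangle=(\delta,\lambda)$ are both positive, which is absurd. This proves the claim.

So there is a nonzero $v$ of weight $\lambda-\alpha-\delta$ orthogonal to $\mathfrak s_{-\alpha-\delta}\,e$. Its polynomial $p_v$ is bilinear in $z_\alpha$ and $z_\delta$. For small $\epsilon>0$, the polynomial

$$\|z_\alpha\|^2+\|z_\delta\|^2+\epsilon p_v$$

is nonnegative, so it equals $p_y$ for some $y\in K$. This $y$ is an eigenvector of the element of $\mathfrak a$ that equals $1$ on every simple root. By Lemma 1(a), all its weights lie in $\mathcal W\lambda$. But $\lambda-\alpha-\delta$ is the midpoint of the distinct points $\lambda-2\alpha$ and $\lambda-2\delta$ of $\mathcal W\lambda$, so it is shorter than $\lambda$. This contradiction proves that $\alpha$ is unique.

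A simple ideal of $\mathfrak s$ not containing $\mathfrak s_\alpha$ would annihilate $e$, hence all of $V$. So $\mathfrak s$ is simple. For $\gamma$ of level one we now have $(\lambda,\gamma)=(\lambda,\alpha)$, and (3) gives the assertions on lengths.

Finally, suppose $0\ne Y\in\mathfrak s_{-2\alpha}$. Then $Ye\ne0$ by (1), while $Y^2e=0$ because $\lambda-4\alpha$ is longer than $\lambda$. So $K$ contains the line $e+RYe$, which is impossible. □

**Lemma 3** *Let $\mathbb F$ be $R$, $C$, or the quaternions $\mathbb H$. Suppose that $\mathfrak s$ acts $\mathbb F$-linearly and irreducibly on a right $\mathbb F$-space $W$ with highest restricted weight $\lambda/2$. Suppose also that the highest weight space is an $\mathbb F$-line $w\mathbb F$, and that $\mathfrak s_{-\alpha}w$ is an $\mathbb F$-line. Then the group $\tilde S$ generated by $\mathfrak s$ on $W$ is transitive on $\mathbb F$-lines, and $K$ is isomorphic to the cone of positive semidefinite Hermitian operators on $W$.*

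**Proof.** Give $W$ a Hermitian product under which transposition in $\mathfrak s$ becomes the adjoint, and put $Y=\tilde Sw\mathbb F$. The operator $ww^*$ spans the highest weight space of $Herm(W)$, and its weight is $\lambda$. So we may identify $V$ with the submodule it generates, and $X$ with $\{yy^*:y\in Y\}$. The inner products agree up to a factor.

Let $0\ne\ell\in W$. The functional $yy^*\mapsto|\ell^*y|^2$ is nonzero and nonnegative on $X$. By self-duality, there are nonzero $\ell_1,\dots,\ell_k\in Y$ with

$$|\ell^*y|^2=\sum_i|\ell_i^*y|^2\qquad(y\in\overline Y). \tag{4}$$

Since $\lambda/2-2\alpha$ is not a weight of $W$, we have $\exp(\xi)w=w+\xi w$ for $\xi\in\mathfrak s_{-\alpha}$. Hence $\overline Y$ contains the $\mathbb F$-plane $\Pi=w\mathbb F+\mathfrak s_{-\alpha}w$ and all its translates $g\Pi$. By (4), $\ell_1^*$ vanishes on $g\Pi\cap\ker\ell^*$. So on $g\Pi$ it is a left scalar multiple of $\ell^*$.

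On the open subset of $\tilde S$ where $\ell^*gw\ne0$, define

$$r(g)=(\ell_1^*gw)(\ell^*gw)^{-1}.$$

We have just seen that $r$ is annihilated by the left-invariant vector fields from $\mathfrak s_{-\alpha}$. It is also annihilated by those from the stabilizer of $w\mathbb F$. That stabilizer contains $\mathfrak s_0$, the positive root spaces, and $\mathfrak s_{-\delta}$ for every simple $\delta\ne\alpha$. Together with $\mathfrak s_{-\alpha}$ these generate $\mathfrak s$, so $r$ is locally constant.

By analyticity and irreducibility, $\ell_1^*$ is a multiple of $\ell^*$ on all of $W$. Thus $\ell\in\ell_1\mathbb F\subseteq Y$. Hence $Y=W$, which gives both conclusions. □

**Lemma 4** *There is no tight pair with $\mathfrak s=\mathfrak{sl}(4,\mathbb H)$ and $\alpha$ the middle simple root.*

**Proof.** Suppose there is one. The rays of $X$ correspond to the quaternionic planes in $\mathbb H^4$. We have $\mathfrak n=\mathbb H^{2\times2}$, and the centralizer of $A_0$ acts on it by left and right multiplications. By Lemma 2, the polynomials $p_v$ include $|z_{11}|^2$, hence all $|a^*zb|^2$ with $a,b\in\mathbb H^2$. By linearity they include all forms

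$$q_{A,B}(z)=Re\,tr(z^*AzB)\qquad(A,B\text{ Hermitian}).$$

The planes fixed by $A_0$ are its two eigenspaces and the sums of one line from each. The latter form a single orbit of the centralizer. They are the only fixed planes whose polynomials are quadratic, and these polynomials are the $|a^*zb|^2$. By (2) and Lemma 1(a), every nonnegative form in the span of the $q_{A,B}$ is therefore a sum of forms $|a^*zb|^2$. We refute this with a quaternionic analogue of a Werner state.

Let $\Gamma_1,\dots,\Gamma_5$ be the matrices

$$\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\begin{pmatrix}0&c\\\bar c&0\end{pmatrix}\quad(c=1,i,j,k).$$

They anticommute and have square $I$. The matrices $I$, $\Gamma_i$, and $\Gamma_i\Gamma_j$ $(i<j)$ form a real basis of $\mathbb H^{2\times2}$. On them the self-adjoint map $z\mapsto\sum\Gamma_iz\Gamma_i$ has the eigenvalues $5$, $-3$, and $1$, respectively. Consequently

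$$q:=3q_{I,I}+\sum_iq_{\Gamma_i,\Gamma_i}\ \ge 0 .$$

For a quadratic form $p$, put $\phi(p)=\sum_ip(\Gamma_i)-p(I)$. If $A=a_0I+\sum a_i\Gamma_i$ and $B=b_0I+\sum b_i\Gamma_i$, then

$$\phi(q_{A,B})=8\Big(a_0b_0-\sum_{i=1}^5a_ib_i\Big).$$

By the Cauchy–Schwarz inequality, this is nonnegative when $A$ and $B$ are positive semidefinite. In particular $\phi$ is nonnegative on every $|a^*zb|^2$. But $\phi(q)=-16$. □

**Proof of Theorem 3.** Let $\alpha$ be as in Lemma 2. Put $m=\dim\mathfrak s_\alpha$ and $r=\dim\mathfrak a$.

*Case 1: $r=1$.* Then $\lambda=\alpha$, and the weights of $V$ are $\alpha,0,-\alpha$. The polynomials $p_v$ are exactly those of the form $c_0+\langle c,z\rangle+c_2\|z\|^2$. By (2), $K$ is a Lorentz cone.

*Case 2: $m\le2$.* As $2\alpha$ is not a root, $\mathfrak s_{\{\alpha\}}$ is $\mathfrak{sl}(2,R)$ or $\mathfrak{sl}(2,C)$. In the Satake diagram, $\alpha$ corresponds to one node if $m=1$ and to two nodes joined by an arrow if $m=2$. These nodes have no black neighbors.

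Let $W$ be the complex fundamental module of such a node. Its highest restricted weight space is a complex line. This line is annihilated by $\mathfrak s_{-\delta}$ for every simple $\delta\ne\alpha$, and under $\mathfrak s_{\{\alpha\}}$ it generates the standard module $C^2$. So the highest restricted weight is $\lambda/2$.

If $m=2$, Lemma 3 applies with $\mathbb F=C$. If $m=1$, the module $W$ is self-conjugate. An antilinear intertwiner preserves the highest weight line, so its square is positive and $W$ has a real form. Lemma 3 applies to this real form with $\mathbb F=R$. In both cases $K$ is symmetric.

*Case 3: $r\ge2$ and $m\ge3$.* The restricted root system is not $BC_r$. Indeed, for $\alpha=\epsilon_r$ the vector $2\alpha$ is a root, and for $\alpha=\epsilon_i-\epsilon_{i+1}$ the shorter root $\epsilon_1$ has level one; both contradict Lemma 2. Similarly $\alpha$ is not the long simple root of $C_r$, for then $\epsilon_1+\epsilon_r$ would have level one. The table of multiplicities [10, Chapter X, Table VI] leaves two possibilities.

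(a) The system is $A_r$, and $\mathfrak s$ is $\mathfrak{sl}(r+1,\mathbb H)$ or, with $r=2$, $\mathfrak e_{6(-26)}$. If $\alpha$ is an end node, then $\lambda$ is the highest weight of the usual module of Hermitian matrices over the quaternions or octonions, or of its contragredient. Then $K$ is the corresponding symmetric cone. If $\alpha$ is not an end node, apply Lemma 1(b) to $\alpha$ and its two neighbors. This contradicts Lemma 4.

(b) The system is $B_r$, $C_r$, or $F_4$, and $\alpha$ is short. Let $I$ be the path in the Dynkin diagram from $\alpha$ to the nearest long simple root. It has type $C_k$ with $k\ge2$, and in its usual coordinates $\alpha=\epsilon_1-\epsilon_2$. By Lemma 1(b), $(\mathfrak s_I,V_I)$ is a tight pair, and its highest weight is $2\epsilon_1$. By the same table, the long roots have multiplicity $3$ or $1$.

If the multiplicity is $3$, then $\mathfrak s_I=\mathfrak{sp}(k,k)$, and Lemma 3 applies to $W=\mathbb H^{2k}$. But $Sp(k,k)$ preserves the set of isotropic lines, so it is not transitive on lines.

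If the multiplicity is $1$, then $\mathfrak s_I$ is $\mathfrak{so}(2,m+2)$, $\mathfrak{so}^*(4k)$, or $\mathfrak e_{7(-25)}$. As $2\epsilon_1$ is the highest root, $V_I$ is the adjoint module. These algebras are Hermitian, and by [16], [21] a simple Hermitian Lie algebra has a unique invariant proper cone up to sign only if it is some $\mathfrak{sp}(2k,R)$. That algebra has $m=1$, so again the pair is not tight.

Thus (b) does not occur, and the proof is complete. □

**Proof of Theorem 2.** If $K$ is self-dual, then $LL(K)$ is closed under transposition. Orthogonal complements of invariant subspaces are then invariant, so the hypothesis holds. A symmetric cone is homogeneous, hence determined.

Conversely, let $K$ be determined, and write $V=\bigoplus V_i$ with each $V_i$ irreducible. We may choose the inner product so that this sum is orthogonal. An eigenvector for a simple eigenvalue lies in a single $V_i$. By Theorem 1(iv), $K$ is the direct sum of the cones $K\cap V_i$, and each of them satisfies (iv) with respect to the restriction of $LL(K)$ to $V_i$. It therefore suffices to treat a cone that satisfies (iv) with respect to an irreducible Lie algebra $\mathfrak g\subseteq LL(K)$ containing the identity $Id$.

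Such a $\mathfrak g$ is reductive. A central element preserves the line of a dominant eigenvector, so it has a real eigenvalue and is scalar by Schur's lemma. Hence $\mathfrak g=R\,Id\oplus\mathfrak s$ with $\mathfrak s$ semisimple. By Mostow's theorem [13], we may choose the inner product so that $\mathfrak s^T=\mathfrak s$.

Suppose $L\in\mathfrak s$ has a dominant eigenvector. The hyperbolic Jordan part of $L$ has the same dominant eigenvector, and it is $S$-conjugate to an element of the closed positive chamber of $\mathfrak a$. The top eigenspace of such an element contains the weight space of $\lambda$. So this weight space is a line $Re$, where we may take $e\in K$, and all dominant eigenvectors lie in $\pm X$.

By (iv), $K$ is the convex hull of $X$, and $K^*$ is the convex hull of $X$ or of $-X$. Since $\langle e,e\rangle>0$, we get $K^*=K$. Thus $(\mathfrak s,V)$ is a tight pair, and Theorem 3 applies. □

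**Remark.** On a proper polyhedral cone, $LL(K)$ is simultaneously diagonalizable [8, Theorem 1]. So such a cone is determined if and only if it is isomorphic to $R^n_+$.

## 5 Some determined cones that are not homogeneous

Theorem 2 might suggest that only homogeneous cones are determined. This is false.

Fix $k\ge2$ and $d\ge2$. Let $E_j$ be the space of real forms of degree $j$ in $a=(a_1,\dots,a_k)$, and let $c$ be a further variable, of weight $d$. Let $V$ be the space of polynomials of weight $2d$, that is,

$$tc^2+2c\,z(a)+y(a)\qquad(t\in R,\ z\in E_d,\ y\in E_{2d}).$$

Let $K_{k,d}$ be the proper cone of nonnegative polynomials in $V$.

**Theorem 4** *For $k,d\ge2$, we have $\beta(K_{k,d})=k^2+1+\dim E_d$. The cone $K_{k,d}$ is determined if and only if $k=2$ or $(k,d)=(3,2)$. In these cases $\beta(K_{k,d})<\dim V$, so the cone is not homogeneous.*

**Proof.** Write $K=K_{k,d}$. The derivations

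$$(Ma)\cdot\nabla_a+(\tau c+w(a))\,\partial_c\qquad(M\in R^{k\times k},\ \tau\in R,\ w\in E_d) \tag{5}$$

generate changes of variables that preserve $K$. So they lie in $LL(K)$. We show that there are no others.

Let $L\in LL(K)$, and let $v=(c,a)$ be a point with $a\ne0$. Evaluation at $v$ belongs to $K^*$. So $(L(q^2))(v)=0$ whenever $q\in Rc+E_d$ vanishes at $v$. By polarization, the same holds for products $qq'$ of two such polynomials.

These products span $\{p\in V:\nabla p(v)=0\}$. To check this, change variables so that $v=(0,(1,0,\dots,0))$. The products then include every monomial except $ca_1^d$ and the $a_1^{2d-1}a_j$ $(1\le j\le k)$.

Thus $L$ acts on $V$ as a vector field $D$ defined on $\{a\ne0\}$. For every linear form $\ell(a)$,

$$2d\,\ell^{2d-1}D\ell=L(\ell^{2d}).$$

So $D\ell$ agrees generically with a rational function whose denominator is a power of $\ell$. Writing $D\ell=D(\ell+\ell')-D\ell'$ with $\ell'$ independent of $\ell$, we see that this function is a polynomial. It has weight one, and since $d\ge2$ it is a linear form in $a$. Next,

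$$\ell^dDc=L(c\ell^d)-cD(\ell^d)$$

is a polynomial for every $\ell$. Hence $Dc$ agrees generically with a polynomial of weight $d$. So $L$ has the form (5), and the formula for $\beta$ follows.

By Hilbert's theorem (see [3]), the listed pairs $(k,d)$ are exactly those with $k,d\ge2$ for which every nonnegative form in $E_{2d}$ is a sum of squares.

Assume first that we are in one of these cases. An element of $K$ with $t>0$ equals

$$t(c+z/t)^2+(y-z^2/t),$$

and the second term is nonnegative, hence a sum of squares. Since $w^2=\lim_{s\to\infty}s^{-2}(c+sw)^2$, the squares $(c+w)^2$ with $w\in E_d$ generate $K$. They lie in the $G$-orbit of $c^2$, which is a dominant eigenvector of $c\,\partial_c$.

The cone $K^*$ is generated by the evaluations at points with $a\ne0$. They lie in the $G^T$-orbit of the functional "coefficient of $a_1^{2d}$", which is a dominant eigenvector of $(a_1\partial_{a_1})^T$. By Theorem 1(iv), $K$ is determined.

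In the remaining cases, the sums of squares form a proper cone strictly contained in $K$. By (5) this cone is $G$-invariant, so Theorem 1(iii) fails.

Finally, $\dim V-\beta(K)=\dim E_{2d}-k^2$. This equals $2d-3$ for $k=2$, and $6$ for $(k,d)=(3,2)$. A homogeneous cone has $\beta\ge\dim V$. □

**Remarks.** The smallest example is $K_{2,2}$. It has dimension nine and is determined by eight bilinear relations. So a cone may be recoverable from its relations even when there are too few of them to form a square system.

In the determined cases, the underlying varieties are cones over rational normal curves and over the Veronese surface. These are varieties of minimal degree, for which the sums of squares property is part of the theorem of Blekherman, Smith, and Velasco [3].

Theorem 1 characterizes all determined cones, but we do not have an explicit list of them outside the completely reducible case.

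## 6 The groups and Lie algebras of proper cones

We turn to existence. The following result is an analogue for cones of the realization theorems of Bedford and Dadok [1] for bounded complex domains. We use the completely positive construction and the rank-one argument of [7] and [8, Section 5], applied to a set that is not convex.

**Theorem 5** *(i) A topological group is isomorphic to $Aut(K)$ for some proper cone $K$ if and only if it is isomorphic to $R\times\Lambda$, where $\Lambda$ is a closed subgroup of some $GL(N,R)$. If $\Lambda$ is semialgebraic, then $K$ can be taken semialgebraic.*

*(ii) A finite dimensional real Lie algebra is isomorphic to $LL(K)$ for some proper cone $K$ if and only if it is the direct sum of a one-dimensional ideal and another ideal.*

**Proof.** The group $Aut(K)$ is the direct product of the positive scalars and the closed subgroup defined by $|\det|=1$. This proves necessity in both parts.

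By Ado's theorem, and Gotô's theorem [6] that a connected Lie group with a faithful representation has one with closed image, every real Lie algebra is the Lie algebra of a closed linear group. So it remains to prove sufficiency in (i). Replacing $g$ by $diag(g,1/\det g,1)$, we may assume that $\Lambda$ is closed in $SL(N,R)$ and that $N\ge3$.

*The construction.* Choose a projective frame $v_1,\dots,v_{N+1}$ in $\mathbb P(R^N)$. Let $\mathcal T$ be a union of disjoint stars, the $i$th consisting of $i+2$ short closed segments issuing from $v_i$. A projective transformation that preserves $\mathcal T$ fixes every $v_i$, so it is the identity. In $R^{N\times N}$, put

$$\Omega=\{Z:2\le\det Z\le3\},\qquad\mathcal M=\{Z:Zv=0\text{ for some }[v]\in\mathcal T\}.$$

Let $F=R^{N\times N}\times R$, with coordinates $(Z,t)$. Let $\mathcal C$ be the closure in $\mathbb P(F)$ of

$$\{[Z:1]:Z\in\Omega\cup\mathcal M\cup\Lambda\}.$$

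The maps $(Z,t)\mapsto(gZ,t)$ with $g\in\Lambda$ preserve $\mathcal C$. We claim that, up to scalars, no other $h\in GL(F)$ does.

*The stabilizer of $\mathcal C$.* Such an $h$ preserves the closure of the interior of $\mathcal C$, which is the projective closure of $\Omega$. It therefore preserves the Zariski closure of the boundary of that set. This is the union of the two irreducible hypersurfaces

$$\det Z=2t^N\qquad\text{and}\qquad\det Z=3t^N .$$

So $h$ preserves the span of $\det Z$ and $t^N$. Up to scalars, $t^N$ is the only power of a linear form in this span. After rescaling, $h$ therefore fixes $t$ and acts as an affine map on the chart $t=1$, where

$$\det h(Z)=b_1\det Z+b_0 .$$

The only critical value of $\det$ is $0$, so $b_0=0$. Since $h(\Omega)=\Omega$, we get $b_1=1$.

Write $h(Z)=h_0(Z+B)$ with $h_0$ linear. The terms of top degree give $\det\circ h_0=\det$. Then $\det(Z+B)=\det Z$ for all $Z$, so $B=0$. By Frobenius' theorem on determinant preservers (see [12]), $h(Z)$ is $g_1Zg_2$ or $g_1Z^Tg_2$ for fixed invertible $g_1,g_2$.

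As $h$ preserves $\det$, it preserves $\mathcal M$ and $\Lambda$ separately. The set $\mathcal M$ is invariant under left multiplication by $GL(N,R)$. In the transposed case it would also be invariant under right multiplication, so it would contain matrices of rank $N-1$ with arbitrary kernel. This is false, so $h(Z)=g_1Zg_2$.

The kernels of the matrices of rank $N-1$ in $\mathcal M$ show that $g_2$ preserves $\mathcal T$. So $g_2$ is scalar, and $h(Z)=gZ$ with $g=h(I)\in\Lambda$. This proves the claim.

*The cone.* In the space of symmetric operators on $F$, let

$$K=\Big\{\sum_i u_iu_i^T:[u_i]\in\mathcal C\Big\}.$$

As $\mathcal C$ is compact and has interior, $K$ is proper. Its extreme vectors are exactly the $uu^T$ with $[u]\in\mathcal C$, and they are Zariski dense in the variety of symmetric operators of rank at most one.

An automorphism of $K$ therefore maps that variety onto itself. Such a linear bijection has the form $Q\mapsto\pm hQh^T$ with $h\in GL(F)$ [22]. The sign is positive because $K$ consists of positive semidefinite operators, and $h$ must preserve $\mathcal C$. Conversely, every $h$ that preserves $\mathcal C$ gives an automorphism of $K$, and only $h$ and $-h$ give the same one. By the claim,

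$$Aut(K)\cong R_{>0}\times\Lambda\cong R\times\Lambda .$$

If $\Lambda$ is semialgebraic, then so are $\mathcal C$ and $K$ (see [4]). □

**Remark.** Dividing by the positive scalars, we see that the projective automorphism groups of properly convex domains are exactly the closed linear groups. In particular, every discrete linear group occurs.
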